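\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\cS}{\mathcal S}
\newcommand{\pb}{\mathscr P}
\newcommand{\La}{\Lambda}
\newcommand{\veps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{The existence of randomized and deterministic optimal controls for continuous-time Markov decision processes in random environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
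We study finite-horizon control of a non-explosive jump process coupled to a diffusion environment. The action set is compact, the rates are locally bounded and continuous in the action, and the costs are bounded below and lower semi-continuous in the action. We show that an optimal control exists among all randomized Markov policies, with no restriction on their regularity in time. The same holds for feedbacks of any observation whose two-time laws are dominated by the products of their marginals. We then show, without convexity, that an optimal Markov policy can be chosen deterministic under three further conditions: the entrance and exit rates of each state are bounded, the effect of the action on the total exit rate does not depend on the environment, and the costs are square integrable under every policy. The exponent two is sharp.
\end{abstract}

\section{Introduction}

In a continuous-time Markov decision process (CTMDP), a decision-maker steers a jump process $(\La_t)$ on a countable set $\cS$ by choosing its transition rates. A standard example is a queue with an adjustable service rate. The finite-horizon problem is well understood when the cost depends only on the time, the current state and the action. Markov policies then do as well as history-dependent ones \cite{FMS}, and under drift conditions the optimality equation produces an optimal deterministic Markov policy, even for unbounded rates \cite{GHH,WC}.

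Shao and Zhao \cite{SZ} added a random environment to this model, for instance a price, which solves
\begin{equation}\label{sde}
\dd X_t=b(X_t,\La_t)\dd t+\sigma(X_t,\La_t)\dd B_t .
\end{equation}
The decision-maker uses a randomized Markov policy $\mu_t=\pi(t,\La_{t-})$, with values in the probability measures on a compact action set $U$, and minimizes
\[
\E\Big[\int_0^Tf(t,X_t,\La_t;\mu_t)\dd t+g(X_T,\La_T)\Big].
\]
The price remembers the past of the chain, whereas the policy does not. The usual optimality equation is therefore unavailable.

The main result of \cite{SZ}, Theorem 3.3 there, gives an optimum among the \emph{$\psi$-relaxed controls}, the policies for which $t\mapsto\pi(t,\theta)$ has a prescribed modulus of continuity $\psi$. It assumes bounded rates that do not depend on the price, a drift condition, Lipschitz coefficients, and lower semi-continuous costs bounded from below. The modulus provides compactness, but it excludes even a single abrupt change of action at a fixed time. Two questions remain. Does an optimum exist without $\psi$? If so, is randomization needed?

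Related existence results concern other classes of controls. Liao and Shao \cite{LS} consider measurable delay-dependent policies, with bounded rates and no environment. Shao \cite{Sh} considers finitely many regimes, bounded Lipschitz rates, and controls adapted to the whole history of $(X_t,\La_t)$. Bandini and Keller \cite{BK} treat path-dependent data by dynamic programming, again with history-dependent controls. For diffusions, feedbacks of a current partial observation go back to Fleming \cite{Fl}. Pradhan and Y\"uksel \cite{PY} obtain existence under partial observation in the enlarged class of wide-sense controls. For diffusion control without recall, the recent result \cite[Theorem 3.7]{ZZY} restricts the feedbacks to a uniformly Lipschitz class.

We answer both questions, for rates that may be unbounded and may depend on the price.

\emph{Existence without $\psi$.} Suppose that the system does not explode, that the rates are locally bounded and continuous in the action, and that the costs are bounded below and lower semi-continuous in the action. Theorem \ref{t1} gives an optimum among all randomized Markov policies, and in every nonempty closed subclass. The rates and costs need only be measurable in $(t,x)$. The theorem of \cite{SZ} is a special case. Theorem \ref{t1} also covers policies $\pi(t,Y_t)$ for any observation $Y$ such that the law of $(Y_s,Y_t)$ under a reference measure is dominated by the product of its marginals. When the environment has transition densities, this includes the feedbacks of $(X_t,\La_t)$ set aside in \cite[Remark 3.2]{SZ}, and feedbacks of any function of this pair.

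\emph{Deterministic optimal controls.} Suppose in addition that the entrance and exit rates of each state are bounded, that the effect of the action on the total exit rate does not depend on the price, and that the costs are square integrable under every policy. Theorem \ref{t2} shows that every measurable selection from the supports of an optimal randomized Markov policy is optimal. In particular, the model of \cite{SZ} has an optimal deterministic Markov policy whenever its costs grow at most polynomially in $x$, uniformly in the other variables. The integrability condition is sharp: a model satisfying all hypotheses of \cite{SZ} can have costs with all moments of order $p<2$ and no deterministic optimum.

The first proof combines a change of measure with the weak$^*$ topology on policies, as in Borkar \cite{Bo}. Our use of absolute continuity comes from Milgrom and Weber \cite{MW}. The static-reduction method of team theory dominates the joint law of all observations by a product measure; see \cite{Yu}. Here pairs of observations suffice, because the policy is integrated in time.

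The second result has a simple analogue in discrete time, where the cost is affine in the decision rule of each stage (cf.\ \cite{BKNS}). That argument is not available in continuous time, where ordinary controls are usually obtained from relaxed ones by a convexity hypothesis \cite{HL}. We instead perturb the policy by discretized white noise, prove an approximate mean value property of the cost, and deduce a strong minimum principle. The idea is borrowed from the theory of harmonic functions in infinite dimensions \cite{Gr}, and the correction term that appears is of Wong--Zakai type \cite{WZ}. No result of these two papers is used.

Section 2 formulates the problem and proves the existence of optimal randomized controls. Section 3 treats deterministic controls and ends with three examples on the role of the hypotheses.

\section{Optimal randomized control for CTMDPs in a random environment}

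We construct all controlled systems on one probability space, so that a policy enters only through a density.

\subsection{Formulation and assumptions}

Fix $T>0$, a countable set $\cS$ and a compact metric space $(U,d_U)$. Let $\pb(U)$ be the space of probability measures on $U$ with the weak topology. A function of $u\in U$ is extended to finite signed measures by integration, whenever the integral exists.

Under the action $u$, the rate of a jump from $\theta$ to $j$ is a Borel function $q_j(t,x,\theta;u)\ge0$, which vanishes for $j=\theta$. The total exit rate is $q(t,x,\theta;u)=\sum_jq_j(t,x,\theta;u)$. Our hypotheses on the dynamics are the following.
\begin{itemize}
\item[(H1)] For each $\theta$, the maps $b(\cdot,\theta):\R^d\to\R^d$ and $\sigma(\cdot,\theta):\R^d\to\R^{d\times d}$ are locally Lipschitz and of at most linear growth. The constants may depend on $\theta$.
\item[(H2)] The functions $q_j$ and $q$ are continuous in $u$. For each $\theta$, the function $q(\cdot,\cdot,\theta;\cdot)$ is bounded on compact subsets of $[0,T]\times\R^d\times U$.
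\end{itemize}

Choose numbers $r_j>0$ with $\sum_{j\in\cS}r_j=1$. Let $(\Omega,\F,\F_t,\p)$ satisfy the usual conditions and carry an $\F_0$-measurable initial value $(X_0,\La_0)$, an $\F_t$-Brownian motion $B$, and an $\F_t$-Poisson random measure $N$ on $(0,\infty)\times\cS$ with intensity $r_j\dd t$. Denote the points of $N$ by $(\tau_k,\zeta_k)$, with $\tau_1<\tau_2<\cdots$, and put $\tau_0=0$, $\zeta_0=\La_0=\La_{0-}$. Define $\La_t=\zeta_k$ on $[\tau_k,\tau_{k+1})$. Solving \eqref{sde} on these intervals in turn, we obtain from (H1) a unique continuous adapted solution $X$.

An \emph{observation} is a predictable process $Y$ with values in a standard Borel space $E$.

\begin{defn}
A \emph{policy} is a Borel map $\pi:[0,T]\times E\to\pb(U)$. Its control process is $\mu^\pi_t=\pi(t,Y_t)$. The policy is \emph{deterministic} if its values are Dirac measures. When $Y_t=\La_{t-}$, policies are called \emph{Markov policies}.
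\end{defn}

For a policy $\pi$, put $\lambda^\pi_t(j)=q_j(t,X_t,\La_{t-};\mu_t^\pi)$, $\lambda^\pi_t=\sum_j\lambda_t^\pi(j)$ and
\begin{equation}\label{L}
L^\pi_t=\exp\Big(t-\int_0^t\lambda^\pi_s\dd s\Big)\prod_{k\ge1:\,\tau_k\le t}\frac{\lambda^\pi_{\tau_k}(\zeta_k)}{r_{\zeta_k}} .
\end{equation}
This is a nonnegative local martingale, since
\begin{equation}\label{dL}
\dd L^\pi_t=L^\pi_{t-}\sum_j\Big(\frac{\lambda^\pi_t(j)}{r_j}-1\Big)\big(N(\dd t,\{j\})-r_j\dd t\big).
\end{equation}
The remaining hypotheses of this section are:
\begin{itemize}
\item[(H3)] (Non-explosion.) $\E L_T^\pi=1$ for every policy $\pi$.
\item[(H4)] The costs $f:[0,T]\times\R^d\times\cS\times U\to(-\infty,\infty]$ and $g:\R^d\times\cS\to(-\infty,\infty]$ are Borel and bounded below, and $f$ is lower semi-continuous in $u$.
\item[(H5)] For almost every $(s,t)\in[0,T]^2$, the $\p$-law of $(Y_s,Y_t)$ is absolutely continuous with respect to the product of its two marginals.
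\end{itemize}

Let $\p^\pi=L_T^\pi\,\p$. By Girsanov's theorem \cite[Chapter III]{JS}, under $\p^\pi$ and on $[0,T]$, the process $B$ is still a Brownian motion and $\La$ jumps to $j$ with $\F_t$-intensity $\lambda^\pi_t(j)$. Thus $(X,\La)$ under $\p^\pi$ is the controlled system. Its cost is
\begin{equation}\label{J}
\begin{split}
J(\pi)&=\E^\pi\Big[\int_0^Tf(t,X_t,\La_t;\mu^\pi_t)\dd t+g(X_T,\La_T)\Big]\\
&=\E\Big[\int_0^TL_t^\pi f(t,X_t,\La_t;\mu^\pi_t)\dd t+L_T^\pi g(X_T,\La_T)\Big],
\end{split}
\end{equation}
with the convention $0\cdot\infty=0$. A policy is \emph{optimal} if it minimizes $J$. Other starting times are covered by a shift of time.

Let $m(\dd t,\dd y)=\dd t\,\p(Y_t\in\dd y)$. A predictable set of $\dd t\otimes\p$-measure zero almost surely contains no $\tau_k$ with $k\ge1$. Hence policies that agree $m$-a.e.\ have the same density and the same cost. We identify such policies and denote the resulting set by $\Pi$. We give it the weak$^*$ topology, in which $\pi^n\to\pi$ means
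\[
\int k(t,y)\,\varphi(\pi^n(t,y))\,\dd m\to\int k(t,y)\,\varphi(\pi(t,y))\,\dd m,\qquad k\in L^1(m),\ \varphi\in C(U).
\]
By the compactness theorem for Young measures, $\Pi$ is compact and metrizable; see \cite{Va}. Pointwise convergence in $\pb(U)$ implies convergence in $\Pi$.

\begin{rem}\label{r-H3}
If $q\le M$ for a constant $M$, then (H3) holds. Indeed, $\E L^\pi_t\le1$ gives $\E\int_0^TL^\pi_{t-}\sum_j|\lambda^\pi_t(j)-r_j|\dd t\le(M+1)T$, so $L^\pi$ is a martingale by \eqref{dL}.

A drift condition can replace this bound. Suppose that $q$ is bounded for each fixed $\theta$, and that $\sum_jq_j(t,x,\theta;u)(\Phi(j)-\Phi(\theta))\le c\,\Phi(\theta)$ for some $c\ge0$ and some $\Phi\ge1$ with finite sublevel sets. Let $\varsigma_n$ be the first time at which $\Phi(\La_t)>n$. The argument above shows that $L^\pi_{T\wedge\varsigma_n}\p$ is a probability measure. Under it, $\e^{-ct}\Phi(\La_{t\wedge\varsigma_n})$ is a nonnegative supermartingale, conditionally on $\F_0$. Hence $\E L_T^\pi\ge1-\E[1\wedge(\e^{cT}\Phi(\La_0)/n)]\to1$.
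\end{rem}

\begin{rem}\label{r-H5}
A law dominated by some product of probability measures is dominated by the product of its own marginals, because its density vanishes a.e.\ where either marginal density does. This gives two classes of examples for (H5).

(a) If $E$ is countable, (H5) always holds. This covers Markov policies, delayed or aggregated states, and rounded prices.

(b) Let $Y_t=H(t,Z_t,D_t)$, where $H$ is Borel, $Z$ and $D$ are predictable, $D$ takes countably many values, and $(Z_s,Z_t)$ has a Lebesgue density for a.e.\ $(s,t)$. Then (H5) holds. Indeed, the law of $((Z_s,D_s),(Z_t,D_t))$ is dominated by a product of probability measures, and this property is preserved when a map is applied to each factor.

In (b) one may take $Z=X$ if the diffusion with coefficients $b(\cdot,\theta),\sigma(\cdot,\theta)$ has transition densities for each $\theta$. To see this, condition on $N$ and apply the Markov property on jump-free intervals ending at $s$ and at $t$. One may also take a random linear trend $Z_t=Z_0+tV$, where $(Z_0,V)$ has a density, although its three-time laws are singular.
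\end{rem}

\subsection{Existence of optimal control}

\begin{thm}\label{t1}
Assume \textup{(H1)--(H5)}. Then $J$ is lower semi-continuous on $\Pi$, and it attains its infimum on every nonempty closed subset of $\Pi$. In particular, under \textup{(H1)--(H4)} there is an optimal policy among all randomized Markov policies.
\end{thm}

We first show that (H5) turns weak convergence of policies into convergence of the controls along almost every path.

\begin{prop}\label{p1}
Assume \textup{(H5)}, and let $\pi^n\to\pi$ in $\Pi$. Write $\mu^n=\mu^{\pi^n}$ and $\mu=\mu^\pi$. Along a subsequence, the following hold outside a single $\p$-null set.
\begin{itemize}
\item[\textup{(a)}] $\int_0^TH(t;\mu^n_t)\dd t\to\int_0^TH(t;\mu_t)\dd t$ for every bounded $H(t;u)$ that is Lebesgue measurable in $t$ and continuous in $u$.
\item[\textup{(b)}] $\liminf_n\int_0^TH(t;\mu^n_t)\dd t\ge\int_0^TH(t;\mu_t)\dd t$ for every Borel $H:[0,T]\times U\to[0,\infty]$ that is lower semi-continuous in $u$.
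\end{itemize}
\end{prop}

\begin{proof}
By (H5) and Fubini's theorem, the measure $\dd s\,\dd t\,\p(Y_s\in\dd y,Y_t\in\dd y')$ has a density $p\in L^1(m\otimes m)$. For $t_0\in[0,T]$ and $\varphi\in C(U)$, put
\[
\varphi_n(t,y)=\1_{[0,t_0]}(t)\big[\varphi(\pi^n(t,y))-\varphi(\pi(t,y))\big].
\]
These functions are uniformly bounded and tend to $0$ weakly$^*$ in $L^\infty(m)$. Moreover,
\[
\E\Big(\int_0^T\varphi_n(t,Y_t)\dd t\Big)^2=\int p\,(\varphi_n\otimes\varphi_n)\,\dd(m\otimes m).
\]
The right side tends to $0$ if $p$ is replaced by $k_1\otimes k_2$ with $k_1,k_2\in L^1(m)$. Such products span a dense subspace of $L^1(m\otimes m)$, so it tends to $0$ for $p$ as well.

By a diagonal argument, along a subsequence and outside one null set, (a) holds for $H=\1_{[0,t_0]}\varphi$ with $t_0$ and $\varphi$ in countable dense sets. These functions span a dense subspace of $L^1([0,T];C(U))$. The functionals in (a) have norm at most one on this space, so (a) follows.

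For (b), put $H_l(t;u)=\inf_{v\in U}\{(H(t;v)\wedge l)+l\,d_U(u,v)\}$. This function is bounded, continuous in $u$, and Lebesgue measurable in $t$ by the projection theorem. It increases to $H$ as $l\to\infty$. Apply (a) to $H_l$ and use monotone convergence.
\end{proof}

Since the null set does not depend on $H$, the proposition applies to integrands that depend on $\omega$.

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Adding constants, we may assume $f,g\ge0$. Let $\pi^n\to\pi$. Pass to a subsequence along which $J(\pi^n)$ tends to its lower limit, and then to a further one as in Proposition \ref{p1}. Objects attached to $\pi^n$ carry a superscript $n$, and those attached to $\pi$ carry none.

\textbf{Step 1.} We split the cost according to the number of jumps. Put
\[
\bar q_t=1+\max_{u\in U}q(t,X_t,\La_{t-};u),\qquad a^n_t(j)=\lambda^n_t(j)/\bar q_t\in[0,1].
\]
Both processes are predictable, and by (H2) almost every path of $\bar q$ is bounded on $[0,T]$. For $k\ge0$ define
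\[
A^n_k=\1_{\{\tau_k\le T\}}\prod_{l=1}^ka^n_{\tau_l}(\zeta_l),\qquad W_k=\1_{\{\tau_k\le T\}}\prod_{l=1}^k\frac{\bar q_{\tau_l}}{r_{\zeta_l}},\qquad D^n_t=\exp\Big(t-\int_0^t\lambda^n_s\dd s\Big).
\]
By \eqref{L} and \eqref{J}, we have $J(\pi^n)=\sum_{k\ge0}\E[A^n_kC^n_k]$, where
\[
C^n_k=W_k\Big(\int_{\tau_k\wedge T}^{\tau_{k+1}\wedge T}D^n_tf(t,X_t,\La_t;\mu^n_t)\dd t+\1_{\{\tau_k\le T<\tau_{k+1}\}}D^n_Tg(X_T,\La_T)\Big).
\]
On almost every path, the functions $t\mapsto\int_0^t\lambda^n_s\dd s$ are uniformly Lipschitz, and they converge pointwise by Proposition \ref{p1}(a). Thus $D^n_t/D_t\to1$ uniformly in $t$. Proposition \ref{p1}(b) then gives
\begin{equation}\label{liminfC}
\liminf_nC^n_k\ge C_k\quad\text{a.s.}
\end{equation}

\textbf{Step 2.} We prove by induction on $k$ that
\begin{equation}\label{weakA}
\E[A^n_kZ]\to\E[A_kZ]\quad\text{for every bounded random variable }Z.
\end{equation}
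For $k=0$ we have $A^n_0=A_0=1$. Let $k\ge1$. Since $\tau_{k-1}<\tau_k$ and $a^n(j)$ is predictable, $A^n_k$ and $A_k$ are measurable with respect to $\mathscr G=\F_{\tau_k-}\vee\sigma(\zeta_k)$. Every $\F_{\tau_k-}$-measurable variable is the value at $\tau_k$ of a predictable process \cite[Chapter IV]{DM}. As $\cS$ is countable, it follows that $\E[Z|\mathscr G]=H_{\tau_k}(\zeta_k)$ for predictable processes $H(j)$ bounded by $\|Z\|_\infty$. These processes do not depend on $n$.

The process $A^n_{k-1}\1_{\{\tau_{k-1}<t\le\tau_k\wedge T\}}a^n_t(j)H_t(j)$ is predictable. The compensation formula for $N$ therefore gives
\[
\E[A^n_kZ]=\E[A^n_{k-1}\widehat Z^n],\qquad \widehat Z^n=\sum_jr_j\int_{\tau_{k-1}\wedge T}^{\tau_k\wedge T}a^n_t(j)H_t(j)\dd t,
\]
and likewise $\E[A_kZ]=\E[A_{k-1}\widehat Z]$. The variables $\widehat Z^n$ are bounded by $T\|Z\|_\infty$, and they converge a.s.\ to $\widehat Z$ by Proposition \ref{p1}(a). Since $0\le A^n_{k-1}\le1$,
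\[
\E[A^n_kZ]=\E[A^n_{k-1}\widehat Z]+o(1).
\]
The induction hypothesis, applied to $\widehat Z$, proves \eqref{weakA}.

\textbf{Step 3.} Fix $k$ and $l>0$. By \eqref{liminfC}, $C^n_k\wedge C_k\wedge l\to C_k\wedge l$ a.s.\ and boundedly. Hence \eqref{weakA} yields
\[
\liminf_n\E[A^n_kC^n_k]\ge\lim_n\E[A^n_k(C^n_k\wedge C_k\wedge l)]=\E[A_k(C_k\wedge l)].
\]
Let $l\to\infty$ and sum over $k$. Fatou's lemma gives $\liminf_nJ(\pi^n)\ge J(\pi)$. The other assertions follow from the compactness of $\Pi$ and Remark \ref{r-H5}(a).
\end{proof}

\begin{rem}\label{r-SZ}
Theorem \ref{t1} contains \cite[Theorem 3.3]{SZ}. The hypotheses there imply (H1)--(H4), by Remark \ref{r-H3}. For a Markov policy and rates independent of $x$, the chain is independent of $B$ under $\p^\pi$, as is customary for that model. The $\psi$-relaxed controls correspond to the set $\Pi_\psi$ of Markov policies such that
\[
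W_1(\pi(s,\theta),\pi(t,\theta))\le\psi(t_2-t_1)\qquad\text{for }s,t\in[t_1,t_2)\subset[0,T],\ \theta\in\cS.
\]
Here $W_1$ is the Wasserstein distance, and $\psi$ is increasing with $\psi(0+)=0$. By the Arzel\`a--Ascoli theorem, every sequence in $\Pi_\psi$ has a subsequence converging pointwise on $[0,T)\times\cS$ to a member of $\Pi_\psi$. So $\Pi_\psi$ is closed.

The restriction to $\Pi_\psi$ can raise the minimum for every $\psi$. Take $U=\{-1,1\}$, $q=0$, $g=0$ and $f=(t-T/2)u$. An optimal policy must switch from $1$ to $-1$ at time $T/2$, so $\min_{\Pi_\psi}J>\min_\Pi J$.
\end{rem}

\section{Optimal deterministic Markov control for CTMDPs in a random environment}

In this section $Y_t=\La_{t-}$, except in Example \ref{e3}. We add two hypotheses.
\begin{itemize}
\item[(H6)] For every $i\in\cS$:
\begin{itemize}
\item[(a)] $\sup_{t,x,u}q(t,x,i;u)<\infty$ and $\sup_{t,x,\theta,u}q_i(t,x,\theta;u)<\infty$;
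\item[(b)] for all $t,u,v$, the difference $q(t,x,i;u)-q(t,x,i;v)$ does not depend on $x$.
\end{itemize}
\item[(H7)] For every Markov policy $\pi$,
\[
\E^\pi\Big[\int_0^Tf(t,X_t,\La_t;\mu^\pi_t)^2\dd t+g(X_T,\La_T)^2\Big]<\infty .
\]
\end{itemize}

\begin{rem}
The bounds in (H6)(a) may depend on $i$, and (H6)(b) concerns only the total exit rate. For example, (H6) holds for a queue with a bounded price-dependent arrival rate and service rate $\theta u$, $u\in[0,1]$. It always holds in the model of \cite{SZ}. In that model the initial value is deterministic and $b,\sigma$ grow linearly, uniformly in $\theta$. Hence $\sup_{t\le T}|X_t|$ has all moments under every $\p^\pi$, and (H7) holds whenever $|f|+|g|\le C(1+|x|^p)$ for some $C$ and $p$.
\end{rem}

\begin{thm}\label{t2}
Assume \textup{(H1)--(H4)}, \textup{(H6)} and \textup{(H7)}. Then some deterministic Markov policy is optimal among all randomized Markov policies. More precisely, let $\pi$ be an optimal Markov policy, and let $\hat u:[0,T]\times\cS\to U$ be a Borel map with $\hat u(t,\theta)\in\operatorname{supp}\pi(t,\theta)$ for all $(t,\theta)$. Then the policy $(t,\theta)\mapsto\delta_{\hat u(t,\theta)}$ is optimal.
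\end{thm}

The proof modifies the policy in one state at a time. We begin by describing how the cost responds to such a modification. As before, we may assume $f,g\ge0$.

Fix a Markov policy $\pi$ and a state $i$, and let $M$ bound both suprema in (H6)(a). Call a jump into or out of $i$ a \emph{switch}, and let $N^i_t$ be the number of switches in $(0,t]$. Under $\p^\pi$ this process has intensity at most $M$. The identity
\[
\binom{N^i_t-N^i_s}{n}=\int_{(s,t]}\binom{N^i_{v-}-N^i_s}{n-1}\dd N^i_v
\]
shows by induction that the left side has $\F_s$-conditional expectation at most $(M(t-s))^n/n!$. Consequently, for $n\ge0$ and $y\ge0$,
\begin{equation}\label{count}
\p^\pi(N^i_t-N^i_s\ge n\,|\,\F_s)\le\frac{(M(t-s))^n}{n!},\qquad \E^\pi(1+y)^{N^i_T}\le\e^{MTy}.
\end{equation}

Let $\phi:[0,T]\times U\to[-1,1]$ be Borel and such that the signed measure $\eta_t(\dd u)=\phi(t,u)\pi(t,i)(\dd u)$ has total mass zero for every $t$. Define
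\[
\kappa(t)=q(t,x,i;\eta_t),\qquad
\alpha_t(j)=\frac{q_j(t,X_t,i;\eta_t)}{q_j(t,X_t,i;\pi(t,i))},\qquad
\gamma_t=\1_{\{\La_t=i,\,t<T\}}\frac{f(t,X_t,i;\eta_t)}{f(t,X_t,i;\pi(t,i))},
\]
where a quotient is taken to be $0$ if its denominator is $0$ or $\infty$. By (H6)(b), $\kappa$ does not depend on $x$, so it is a deterministic function. We have $|\kappa|\le M$ and $|\alpha|,|\gamma|\le1$.

Let $\rho$ be the sum of Lebesgue measure on $[0,T]$ and a unit mass at $T$. Put $c_t=f(t,X_t,\La_t;\pi(t,\La_t))$ for $t<T$, and $c_T=g(X_T,\La_T)$. By (H7), $c\in L^2(\rho\otimes\p^\pi)$. For a bounded Borel function $z:[0,T]\to\mathbb C$, with supremum norm $\|z\|$, set
\begin{align}
R_t(z)&=(1+z(t)\gamma_t)\exp\Big(-\int_0^tz(s)\kappa(s)\1_{\{\La_s=i\}}\dd s\Big)\prod_{\substack{s\le t\\ \La_{s-}=i\ne\La_s}}\big(1+z(s)\alpha_s(\La_s)\big),\label{R}\\
F(z)&=\int_{[0,T]}\E^\pi[c_tR_t(z)]\,\rho(\dd t).\notag
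\end{align}
Exits from $i$ and entrances into $i$ alternate, so there are at most $(N^i_T+1)/2$ exits. Together with \eqref{count} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{growth}
|R_t(z)|^2\le\e^{2MT\|z\|}(1+\|z\|)^{3+N^i_T},\qquad |F(z)|\le\int\E^\pi|c_tR_t(z)|\,\rho(\dd t)\le K\e^{K\|z\|}.
\end{equation}
Here and below, $K$ denotes a constant depending only on $M$, $T$ and the $L^2$-norm of $c$.

Suppose that $z$ is real and $1+z\phi\ge0$. Let $\pi^z$ be the policy equal to $\pi(t,i)+z(t)\eta_t$ in the state $i$, and to $\pi$ in the other states. By \eqref{L}, $L^{\pi^z}_t$ is $L^\pi_t$ multiplied by the exponential and the product in \eqref{R}. The running cost becomes $c_t(1+z(t)\gamma_t)$. Therefore
\begin{equation}\label{JF}
J(\pi^z)=F(z).
\end{equation}

By \eqref{growth} and dominated convergence, $F$ is entire on each finite-dimensional space of bounded functions. Also, $F(z_n)\to F(z)$ whenever $z_n\to z$ boundedly and Lebesgue-a.e., because $\gamma_T=0$ and the jump times have absolutely continuous laws. Write
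\[
F(\veps z)=F(0)+\sum_{k\ge1}\veps^kF_k(z),\qquad\veps\in\mathbb C.
\]
On each finite-dimensional space, $F_k$ is a homogeneous polynomial of degree $k$, and it is real for real $z$. By Cauchy's formula, it has the same continuity property as $F$.

We now evaluate $F$ at discretized white noise. Let $h=2^{-n}T\le1$ and $I_l=((l-1)h,lh]$ for $1\le l\le2^n$. Let $\xi_l$ be independent standard normal variables on an auxiliary probability space, with expectation $\E_\xi$. Put $z_h(0)=w_h(0)=0$ and
\[
z_h(t)=\frac{\xi_l}{\sqrt h},\qquad w_h(t)=-\frac1h\int_{(l-1)h}^t\kappa(s)\dd s,\qquad t\in I_l .
\]
The function $z_h$ is large and in general does not define a policy, whereas $w_h$ is deterministic with $\|w_h\|\le M$. The next result is the approximate mean value property.

\begin{prop}\label{p2}
Under the hypotheses of Theorem \ref{t2}, the difference
\[
\E_\xi F(\veps z_h)-F(\veps^2w_h)
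\]
is bounded uniformly in $h$ and in complex $|\veps|\le1$. For each such $\veps$, it tends to $0$ as $h\to0$.
\end{prop}

\begin{proof}
Put $G_t=\E_\xi R_t(\veps z_h)$ and $\Delta^h_t=G_t-R_t(\veps^2w_h)$. The bound \eqref{growth} justifies Fubini's theorem, so the difference equals $\int\E^\pi[c_t\Delta^h_t]\rho(\dd t)$. We shall show that $\Delta^h$ is bounded in $L^2(\rho\otimes\p^\pi)$, uniformly in $h$ and $\veps$, and that it tends to $0$ almost everywhere. Then $\Delta^h\to0$ weakly in $L^2$, which suffices because $c\in L^2$.

Fix $t\in(0,T]$. Write $R_t=\prod_lR_{t,l}$, where $R_{t,l}$ collects the terms of \eqref{R} attached to times in $I_l\cap(0,t]$. By independence, $G_t=\prod_lG_{t,l}$ with $G_{t,l}=\E_\xi R_{t,l}(\veps z_h)$. For a given $l$, put
\[
D=\int_{I_l\cap(0,t]}\kappa(s)\1_{\{\La_s=i\}}\dd s,\qquad\text{so that }|D|\le Mh.
\]
Let $a_1,\dots,a_\nu\in[-1,1]$ list the values $\alpha_s(\La_s)$ at the exit times in $I_l\cap(0,t]$, together with $\gamma_t$ if $t\in I_l$ and $\La_t=i$. For a standard normal $\xi$, a polynomial $P$ and $y\in\mathbb C$, one has $\E[\e^{y\xi}P(\xi)]=\e^{y^2/2}\E P(\xi+y)$. Taking $y=-\veps D/\sqrt h$, we obtain
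\begin{equation}\label{G}
G_{t,l}=\exp\Big(\frac{\veps^2D^2}{2h}\Big)\,\E_\xi\prod_{r=1}^\nu\Big(1-a_r\frac{\veps^2D}{h}+a_r\frac{\veps\xi_l}{\sqrt h}\Big).
\end{equation}

\emph{The $L^2$ bound.} Expand the product in \eqref{G} in powers of $\xi_l$. Odd powers have mean zero, and $\E_\xi\xi_l^{j}\le\nu^{j/2}$ for even $j\le\nu$. Hence
\[
|G_{t,l}|^2\le\e^{M^2h}\beta_\nu,\qquad\text{where }\beta_0=1\text{ and }\beta_\nu=(2+M)^{2\nu}\nu^\nu h^{-2\lfloor\nu/2\rfloor}\text{ for }\nu\ge1 .
\]
Suppose first that $lh<t$. Then $\nu$ is the number of exits in $I_l$, and $\nu$ exits require at least $2\nu-1$ switches. By \eqref{count},
\[
\E^\pi\big[|G_{t,l}|^2\,\big|\,\F_{(l-1)h}\big]\le\e^{M^2h}\Big(1+\sum_{\nu\ge1}\beta_\nu\frac{(Mh)^{2\nu-1}}{(2\nu-1)!}\Big)\le1+Kh .
\]
Here we used that $2\nu-1-2\lfloor\nu/2\rfloor\ge1$ for $\nu\ge1$, and that $\sum_\nu y^\nu\nu^\nu/(2\nu-2)!$ converges for every $y$.

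If $t\in I_l$, the list consists either of $\nu$ exits, or of $\nu-1$ exits and the term $\gamma_t$. In the second case $\La_t=i$, so each exit is followed by an entrance. In both cases there are at least $2\nu-2$ switches. Since $2\nu-2-2\lfloor\nu/2\rfloor\ge0$ for $\nu\ge1$, the same computation bounds the conditional expectation by $K$.

Each $G_{t,l}$ is $\F_{lh}$-measurable. Successive conditioning therefore gives
\[
\E^\pi|G_t|^2\le K(1+Kh)^{T/h}\le K\e^{KT}.
\]
By \eqref{count} and \eqref{growth}, $\E^\pi|R_t(\veps^2w_h)|^2$ is also bounded uniformly in $t$, $h$ and $\veps$.

\emph{Pointwise convergence.} For fixed $t$, almost every path has finitely many switches, and none at $t$. Fix such a path. For small $h$, each $I_l$ contains at most one switch, and the interval containing $t$ contains none.

Consider an interval without an entrance. The set $\{s\in I_l\cap(0,t]:\La_s=i\}$ is either empty or an initial segment of $I_l$. If it is empty, then $G_{t,l}=R_{t,l}(\veps^2w_h)=1$. Otherwise let $v$ be its right endpoint. Then $\nu\le1$, and if $\nu=1$ the term $a_1$ is attached to the time $v$. Put $a_1=0$ if $\nu=0$. The definition of $w_h$ gives
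\[
-\frac Dh=w_h(v),\qquad \frac{D^2}{2h}=-\int_{(l-1)h}^vw_h(s)\kappa(s)\dd s .
\]
Inserting these in \eqref{G}, we find the exact identity
\[
G_{t,l}=\exp\Big(-\veps^2\int_{(l-1)h}^vw_h(s)\kappa(s)\dd s\Big)\big(1+\veps^2w_h(v)a_1\big)=R_{t,l}(\veps^2w_h).
\]

On an interval with an entrance we have $\nu=0$. Both $G_{t,l}$ and $R_{t,l}(\veps^2w_h)$ are then exponentials of numbers of modulus at most $M^2h$. There are at most $N^i_T$ such intervals. Hence $G_t=\e^{\vartheta}R_t(\veps^2w_h)$ with $|\vartheta|\le2M^2hN^i_T$. By \eqref{growth}, $R_t(\veps^2w_h)$ stays bounded on the fixed path. Thus $\Delta^h_t\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
By Theorem \ref{t1}, the optimal Markov policies form a nonempty closed subset of $\Pi$. Let $\pi$ be one of them.

\textbf{Step 1.} We prove the strong minimum principle: for any $i$ and $\phi$ as above, $F(z)=F(0)$ for all bounded real $z$.

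Suppose not. Let $k\ge1$ be the least index for which $F_k$ does not vanish on all bounded real functions. For such a function $z$ and small real $\veps$ of either sign, $\pi^{\veps z}$ is a policy. By \eqref{JF} and the optimality of $\pi$,
\[
0\le F(\veps z)-F(0)=\veps^kF_k(z)+O(|\veps|^{k+1}).
\]
It follows that $k$ is even and that $F_k(z)\ge0$ for every bounded real $z$, however large.

Compare the coefficients of $\veps^k$ in Proposition \ref{p2}, using Cauchy's formula on $|\veps|=1$ and dominated convergence. This gives $\E_\xi F_k(z_h)-F_{k/2}(w_h)\to0$. Since $1\le k/2<k$, we have $F_{k/2}(w_h)=0$. Hence
\begin{equation}\label{meanzero}
\E_\xi F_k(z_h)\to0 .
\end{equation}

Let $\chi$ be a real step function on one of the dyadic grids, with $\int_0^T\chi^2\dd t=1$. For all small $h$ we can write $\chi=h^{-1/2}\sum_l\chi_l\1_{I_l}$ with $\sum_l\chi_l^2=1$. The variable $\bar\xi=\sum_l\chi_l\xi_l$ is standard normal and independent of $z'=z_h-\bar\xi\chi$. Given $z'$, the function $P(y)=F_k(y\chi+z')$ is a nonnegative polynomial of degree at most $k$, and its coefficient of $y^k$ is $F_k(\chi)$. All norms on the polynomials of degree at most $k$ are equivalent. So there is a constant $K_k$, depending only on $k$, such that
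\[
F_k(\chi)\le K_k\,\E_\xi\big[\,|P(\bar\xi)|\,\big|\,z'\big]=K_k\,\E_\xi\big[F_k(z_h)\,\big|\,z'\big].
\]
Taking expectations and using \eqref{meanzero}, we get $F_k(\chi)=0$. By homogeneity, $F_k$ vanishes on all real dyadic step functions. Every bounded real Borel function is a bounded a.e.\ limit of these, so $F_k$ vanishes on it too. This contradicts the choice of $k$.

\textbf{Step 2.} We remove the randomization in one state $i$. Let $\pi'$ be a policy that agrees with $\pi$ in the other states and satisfies $\pi'(t,i)(\dd u)=p(t,u)\pi(t,i)(\dd u)$, where $p$ is Borel and $0\le p\le l$ for some $l\ge1$. Then $\pi'=\pi^z$ with $\phi=(p-1)/l$ and $z\equiv l$. By Step 1 and \eqref{JF}, $\pi'$ is optimal.

Let $U_n(t)$ be the open ball of radius $1/n$ about $\hat u(t,i)$. The function $p_n(t)=\pi(t,i)(U_n(t))$ is Borel, and it is positive because $\hat u(t,i)$ lies in the support. We apply the preceding paragraph to
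\[
p(t,u)=\frac{\1_{U_n(t)}(u)}{p_n(t)}\1_{\{p_n(t)\ge1/l\}}+\1_{\{p_n(t)<1/l\}} .
\]
Let $l\to\infty$ and then $n\to\infty$. At each stage the policies converge pointwise in $\pb(U)$, and so the limits are optimal. The final limit equals $\delta_{\hat u(t,i)}$ in the state $i$ and agrees with $\pi$ in the other states.

\textbf{Step 3.} Enumerate $\cS$. Steps 1 and 2 apply to every optimal policy. By induction, the policy that equals $\delta_{\hat u}$ in the first $n$ states and $\pi$ in the others is optimal for every $n$. These policies converge pointwise to $\delta_{\hat u}$, which is therefore optimal.

It remains to check that a Borel selection $\hat u$ exists. The sets $\operatorname{supp}\pi(t,\theta)$ are nonempty and closed. For open $O\subset U$, the set of $(t,\theta)$ at which the support meets $O$ is $\{(t,\theta):\pi(t,\theta)(O)>0\}$, which is Borel. The selection theorem of Kuratowski and Ryll-Nardzewski \cite{KR} now provides $\hat u$.
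\end{proof}

We close with three examples. In each of them $g=0$, $\sigma=0$, and all rates not mentioned are zero.

\begin{exam}[The exponent $2$ in (H7) is sharp]\label{e1}
Let $T=1$, $\cS=\{-1,0,1\}$, $U=\{-1,1\}$ and $\La_0=0$. The chain jumps from $0$ to $\pm1$ at rate $(1\pm u)/2$, and from $\pm1$ to $0$ at rate $1$. All exit rates equal $1$, and the law of $(|\La_t|)$ does not depend on the policy.

Let $d=4$, $X_0=0$ and $b(x,\theta)=(\theta,|\theta|,x_2,x_3)$. With $\Gamma_t=\{v\le t:\La_v\ne0\}$,
\[
X_t=\Big(\int_0^t\La_v\dd v,\ |\Gamma_t|,\ \int_{\Gamma_t}(t-v)\dd v,\ \frac12\int_{\Gamma_t}(t-v)^2\dd v\Big).
\]
Put $O=\{x:x_2>0,\,x_3>0\}$ and
\[
\Sigma=\{x\in O:\ |x_1|=x_2,\ 24x_2x_4=12x_3^2+x_2^4\},\qquad \Theta(x)=\frac{x_3}{x_2}+\frac{x_2}2 .
\]
The uniform law on a set of measure $\ell>0$ has variance at least $\ell^2/12$, with equality only if the set is an interval up to a null set. Hence, on $\{\La_t=0\}$, we have $X_t\in\Sigma$ exactly when the chain has made one excursion from $0$. If that excursion began at time $s$, then $\Theta(X_t)=t-s$, and its sign is the ratio of the first two coordinates of $X_t$.

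Let $f=0$ unless $\theta=0$ and $x\in O$. In that case let
\[
f(t,x,0;u)=\frac{\e^t}{\Theta(x)}\times
\begin{cases}1+(1-t)\,u\,x_1/x_2,&x\in\Sigma,\\ 2,&x\in O\setminus\Sigma.\end{cases}
\]
The set $O$ is open, $\Sigma$ is closed in $O$, and the first alternative lies in $[0,2]$. So $f$ is nonnegative and lower semi-continuous. All hypotheses of \cite[Theorem 3.3]{SZ} hold, and so does (H6).

On $\{\La_t=0,\,X_t\in O\}$, let the first excursion begin at $s$ and have length $\ell$. At $x=X_t$ we have $\Theta(x)^2\ge2x_3\ge\ell(t-s)$. The density of $(s,\ell)$ is at most $1$. Therefore, for $0<p<2$,
\[
\sup_{\pi,t}\E^\pi f(t,X_t,\La_t;\mu^\pi_t)^p\le(2\e)^p\Big(\int_0^1y^{-p/2}\dd y\Big)^2<\infty .
\]

Let $a(t)$ be the mean of $\pi(t,0)$. Consider the event that $\La_t=0$ after exactly one excursion, which began in $\dd s$ and had sign $\pm1$. Its probability is $\frac12\e^{-t}(t-s)(1\pm a(s))\dd s$. The cost incurred outside $\Sigma$ depends only on $(|\La_t|)$, so its expectation is a finite constant $J_0$. Hence
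\[
J(\pi)=J_0+\int_0^1\!\!\int_0^t\big(1+(1-t)a(s)a(t)\big)\dd s\,\dd t=J_0+\frac12+\frac12\int_0^1\Big(\int_0^ta(s)\dd s\Big)^2\dd t .
\]
A policy is thus optimal if and only if $a=0$ a.e. A deterministic policy has $|a|=1$, so none is optimal.
\end{exam}

\begin{exam}[(H6)(b) cannot be omitted from Theorem \ref{t2}]\label{e2}
Let $\cS=U=\{0,1\}$ and $\La_0=0$, and let $X_t=X_0$ be uniform on $\{0,1\}$. The rate from $0$ to $1$ is $|u-x|\wedge1$, and $f=\1_{\{\theta=0\}}$. All other hypotheses of Theorem \ref{t2} hold. With $A(t)=\int_0^t\pi(s,0)(\{1\})\dd s$,
\[
J(\pi)=\frac12\int_0^T\big(\e^{-A(t)}+\e^{A(t)-t}\big)\dd t=\int_0^T\e^{-t/2}\cosh\big(A(t)-t/2\big)\dd t .
\]
So an optimal policy must give each action probability $1/2$ in the state $0$, at almost every time.
\end{exam}

\begin{exam}[(H5) cannot be omitted from Theorem \ref{t1}]\label{e3}
Let $\cS=\{0,1,2\}$ and $U=[0,1]$, and let $\La_0$ be uniform on $\{0,1\}$. The chain jumps from $0$ or $1$ to $2$ at rate $u$. Let $d=2$, $X_0=(0,\La_0)$ and $b(x,\theta)=(\1_{\{\theta=2\}},0)$. Take $f=1$ in the states $0$ and $1$, and $f=2|u-x_2|$ in the state $2$. Then (H1)--(H4) hold. The observation is $Y_t=(\La_{t-},X^1_t)$, where the first coordinate $X^1_t$ is the time spent in the state $2$. After the jump, the decision-maker knows when it occurred and has to guess where it came from.

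For $\theta=0,1$, let $u_\theta(t)$ be the mean action under the observation $(\theta,0)$. Put $p_\theta(t)=\frac12\exp(-\int_0^tu_\theta(s)\dd s)$ and $\varphi_\theta=p_\theta u_\theta$. Let $v(s,t)$ be the mean action at time $t$ under the observation $(2,t-s)$. Then
\begin{align*}
J(\pi)&=\int_0^T\Big[p_0(t)+p_1(t)+2\int_0^t\big(\varphi_0(s)v(s,t)+\varphi_1(s)(1-v(s,t))\big)\dd s\Big]\dd t\\
&\ge\int_0^T\big(\tilde p_0(t)+\tilde p_1(t)\big)\dd t,\qquad\text{where }\tilde p_\theta(t)=p_\theta(t)+\int_0^t(\varphi_0\wedge\varphi_1)(s)\dd s .
\end{align*}
At almost every time, $0\le-\tilde p_\theta'\le\tilde p_\theta$, and at least one of $\tilde p_0',\tilde p_1'$ vanishes. Hence $\tilde p_0\tilde p_1\ge\e^{-t}/4$, and so $\tilde p_0+\tilde p_1\ge\e^{-t/2}$. Equality for all $t$ would force $\tilde p_0=\tilde p_1=\e^{-t/2}/2$, in which case neither derivative vanishes. Thus $J(\pi)>\int_0^T\e^{-t/2}\dd t$ for every policy.

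This lower bound is the infimum. Split $[0,T]$ into $2n$ equal intervals, and let $\Gamma_n$ be the union of every second one. Take $u_1=\1_{\Gamma_n}$, $u_0=1-u_1$ and $v(s,t)=\1_{\Gamma_n}(s)$. Then no cost is incurred in the state $2$, and $p_\theta(t)\to\e^{-t/2}/2$ as $n\to\infty$. So no optimal policy exists, even a randomized one.
\end{exam}

\end{document}
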